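# Instance-Optimal Differential Privacy for Network Connectedness Indices: The Matrix Mechanism with a Private Workload

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network connectedness indices are published for thousands of cells at once, and one person's attribute can enter all of them. The matrix mechanism would shape the noise for such a release, but its workload is built from the edges, which are also private. We show that the workload does not have to be public. If a data-dependent workload has Frobenius sensitivity $\beta$, an efficient unbiased mechanism protects both the workload and the data. On every dataset, its error is at most $1+\eta$ times that of the best Gaussian matrix mechanism for the same workload made public, plus $\beta$ times a polylogarithmic factor. As a consequence, one edge-adjacent private mechanism for connectedness indices is optimal on every network. At fixed privacy parameters, it matches, up to a constant factor and an additive polylogarithmic term, every mechanism that knows the edges and protects only the labels. The result needs no degree bound and covers multi-step exposure. We also obtain a nearly minimum-variance unbiased release, at every dataset, of any vector statistic with a Lipschitz Jacobian.

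**Keywords:** differential privacy, connectedness indices, matrix mechanism, factorization norm, instance optimality

## 1. Introduction

Measures of who is connected to whom are now a standard product of social science. Chetty et al. (2022), for example, published the share of high-status friends among low-status people for counties, zip codes and schools across the United States. Such a release depends on two kinds of sensitive information: people's attributes and their ties. A person with friends in many places affects many published numbers.

Rutter, Liu and Rahimian (2026) gave these indices a formal privacy guarantee. Their labels-first method randomizes each label independently, corrects the bias, and adds noise to protect edges. Its privacy cost does not grow with the number of cells, and on bounded-degree networks its error decays as the inverse square root of the cell size. A publisher would next want to know how much of this error is necessary. What is the best accuracy possible on the network at hand, and can it be reached without revealing that network?

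For public edges there is a natural approach. The cell totals have the form $W(\mathbf 1-x)$, where $x$ is the vector of labels and $W_{sj}$ is the exposure of cell $s$ to person $j$. For a public *workload* $W$, the matrix mechanism adds correlated Gaussian noise fitted to $W$. Its error is proportional to the factorization norm $\gamma_2(W)$, which can be polynomially smaller than the error of perturbing either the labels or the outputs independently.

In a network, however, $W$ is private. The optimal noise covariance solves a semidefinite program in $W$, so the noise itself can reveal edges. Nor can we first publish a private version of the covariance. We show that doing so can cost a factor of order $\sqrt k$ when there are $k$ cells.

In this paper, we show that keeping the workload private costs only a lower-order term. Suppose that $W$ changes by at most $\beta$ in Frobenius norm between adjacent datasets. At privacy level $\mu$, the best matrix mechanism for a public $W$ has error $\gamma_2(W)/\mu$. Our mechanism keeps $W$ secret and has error at most

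$$\frac{1+\eta}{\mu}\Big(\gamma_2(W)+\beta\cdot\mathrm{polylog}\Big)$$

on every dataset, for any fixed $\eta>0$ and fixed privacy parameters (Theorem 4.4). This result is not specific to networks. It has two main consequences.

The first answers the publisher's question (Theorem 5.4). Fix any network, and any mechanism that is designed for that network and protects only the labels. Our mechanism also protects the edges. Its error is within a constant factor of the competitor's, plus $O(\log^2 n)$ divided by the number of people in the cell's average.

The second concerns any vector statistic whose Jacobian changes slowly (Corollary 4.5). Noise can be calibrated to the *shape* of its local sensitivity, and the resulting error nearly attains the lower bound for unbiased mechanisms at every dataset.

The construction has three ingredients. We build a noise covariance that is nearly optimal for a given weighting of the coordinates and moves very little when $W$ changes. Samples from it are therefore private, and we use them to adjust the weights. Finally, we combine the covariances from all rounds by a matrix geometric mean. No covariance is ever released.

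Section 2 reviews related work and Section 3 gives definitions. Section 4 presents the mechanism for private workloads, and Section 5 applies it to connectedness. Section 6 works through examples and Section 7 discusses limitations. Proofs are in Appendix A.

## 2. Literature Review

Our starting point is Rutter et al. (2026). We use their indices and their version of the edge-adjacency of Blocki et al. (2013). They prove consistency and asymptotic normality under a degree bound, but no lower bounds for general mechanisms. They list exposure through higher-order neighborhoods as a direction for future work.

The matrix mechanism is due to Li et al. (2010). Its near-optimality for public linear queries was established by Nikolov, Talwar and Zhang (2013) and Edmonds, Nikolov and Ullman (2020). Nikolov and Tang (2024) proved that correlated Gaussian noise is nearly optimal among unbiased mean estimators on a public domain. Our lower bounds adapt the argument of the last two papers, which shows that an error covariance must dominate every sensitivity direction. Recent work treats queries that arrive online or adaptively (Nikolov, Tang and Ullman, 2026; Nikolov and Tang, 2026). In all of these papers the queries are public.

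A second literature adapts noise to the dataset. Smooth sensitivity (Nissim et al., 2007) adapts the scale of the noise. So do private bounds on local sensitivity computed from higher-order differences (Karwa et al., 2014), which Chen, Bai and Peng (2026) combine with a fixed range tree to answer many subgraph queries. Dong, Sun and Yi (2023) adapt the scale of isotropic noise for multiple join queries. We know of no earlier mechanism that attains the factorization norm of a private workload.

Noise with a secret but stable covariance appears in Blocki et al. (2012), Brown, Hopkins and Smith (2023), and Alabi et al. (2023). There the covariance is essentially a second-moment matrix of the data. Here it must nearly solve an optimization problem whose dual weights also depend on the data.

We borrow several other ideas. Weighted trace norms give the dual description of $\gamma_2$ (Lee, Shraibman and Špalek, 2008). Multiplicative updates for public matrix mechanisms were studied by Denisov et al. (2022) and Rush (2026), and our telescoping analysis resembles that of Cohen et al. (2019) for John ellipsoids. Averaging a resolvent over a Cauchy shift is a classical device (Lloyd, 1969). Bun and Steinke (2019) use Student's $t$ noise to hide a data-dependent scale.

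## 3. Privacy, Factorization, and Connectedness Indices

We use truncated concentrated differential privacy (Bun et al., 2018). Write $\mathrm D_\alpha$ for the Rényi divergence of order $\alpha$.

**Definition 3.1 (Privacy).** Let $\mu>0$ and $\omega\ge2$. A mechanism $\mathcal M$ is *$(\mu,\omega)$-private* if, for all adjacent datasets $D,D'$ and all $1<\alpha\le\omega$,
$$\mathrm D_\alpha\big(\mathcal M(D)\,\|\,\mathcal M(D')\big)\le\alpha\mu^2/2 .$$

Rényi bounds add under adaptive composition. If $\omega\ge1+\sqrt{2\ln(1/\delta)}/\mu$, the definition implies $(\varepsilon,\delta)$-differential privacy with $\varepsilon=\mu^2/2+\mu\sqrt{2\ln(1/\delta)}$ (Mironov, 2017, Propositions 1 and 3).

Competing mechanisms need only satisfy a much weaker requirement.

**Definition 3.2 (Overlap).** A mechanism has *overlap* $\kappa\in(0,1]$ if its output distributions on any two inputs that differ in one coordinate are within total variation distance $1-\kappa$.

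Every $(\varepsilon,\delta)$-differentially private mechanism has overlap $e^{-\varepsilon}(1-\delta)$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and trace norms, and $\|\cdot\|_1$ is the sum of the absolute entries. We write $\|\cdot\|_{\rm row}$ and $\|\cdot\|_{\rm col}$ for the largest Euclidean norm of a row and of a column.

**Definition 3.3 (Factorization norm).** $\gamma_2(W):=\min\{\|A\|_{\rm row}\|B\|_{\rm col}:W=AB\}$.

This is a norm, and it is at most $\min\{\|W\|_{\rm row},\|W\|_{\rm col}\}$. For a public $W=AB$, the Gaussian matrix mechanism releases $A(Bx+\mu^{-1}\|B\|_{\rm col}\,\xi)$ with $\xi$ standard normal. With the best factorization, its largest coordinatewise standard deviation is $\gamma_2(W)/\mu$. Taking $A=\Sigma^{1/2}$ in the definition shows that

$$\Sigma\succeq vv^\top\text{ for every column }v\text{ of }W\quad\Longrightarrow\quad\gamma_2(W)^2\le\max_s\Sigma_{ss}.\tag{1}$$

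A *labeled network* is an undirected graph $(\mathcal V,\mathcal E)$ on $n\ge2$ nodes without self-loops, together with labels $x\in\{0,1\}^n$. Group $\mathcal A$ consists of the nodes with $x_i=1$, and group $\mathcal B$ of the rest. Two labeled networks are *edge-adjacent* if they differ in at most one edge and at most one label. There are $k$ public, disjoint, nonempty cells $s\subseteq\mathcal V$.

Let $d_i$ be the degree of node $i$. Let $P_{ij}=1/d_i$ if $ij$ is an edge, and $P_{ij}=0$ otherwise. Fix an integer $r\ge1$, and let $K$ be $P^r$ with its diagonal set to zero.

**Definition 3.4 (Connectedness and exposure).** Let
$$\rho_i:=\sum_jK_{ij}(1-x_j),\qquad n_s:=\sum_{i\in s}x_i,\qquad S_s:=\sum_{i\in s}x_i\rho_i .$$
The *connectedness index* of cell $s$ is $C_s:=S_s/n_s$, with $C_s:=0$ if $n_s=0$. The *exposure matrix* $W=W(\mathcal E,x)$ has entries
$$W_{sj}:=\sum_{i\in s}x_iK_{ij},\qquad\text{so that}\qquad S=W(\mathbf 1-x).$$

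For $r=1$, $C_s$ is the cross-type index of Rutter et al. (2026), counting ties to all nodes. For general $r$, it is the probability that an $r$-step random walk from a random member of $\mathcal A\cap s$ ends in $\mathcal B$.

We measure the error of an estimate $\widehat C_s$ in units of people:
$$\mathrm{err}_s:=n_s\,\big(\mathbf E|\widehat C_s-C_s|^2\big)^{1/2}.$$
The expectation is over the mechanism, with the labeled network held fixed.

## 4. Differential Privacy for Private Workloads: A Matrix Mechanism with Secret Covariance

In this section, datasets range over any set with a symmetric adjacency relation. Each dataset $D$ determines a statistic $f(D)\in\mathbb R^k$ and a workload $W(D)\in\mathbb R^{k\times n}$.

**Assumption 4.1 (Workload sensitivity).** There are public numbers $\beta>0$ and $R\ge1$ such that $\|W(D)\|\le\beta R$ for all $D$. Moreover, for all adjacent $D,D'$,
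$$\|W(D')-W(D)\|_F\le\beta\qquad\text{and}\qquad f(D')-f(D)=W(D)u+v$$
for some vectors with $\|u\|_1\le1$ and $\|v\|_2\le\beta$.

Thus the large changes in $f$ are along the columns of $W(D)$, which may be far longer than $\beta$. The bound $R$ will enter only through a logarithm.

For a scalar statistic, one could release a private upper bound on the local sensitivity and calibrate noise to it. The analogous plan for a covariance fails, even for a workload with one column.

**Proposition 4.2 (The covariance cannot be published).** *Let $W$ be uniform on $\{0,1\}^k$, so that $\gamma_2(W)\le1$. Suppose that a mechanism with overlap $\kappa$ maps $W$ to a positive definite $\Sigma$ with $W^\top\Sigma^{-1}W\le1$ almost surely. Then*
$$\mathbf E\max_s\sqrt{\Sigma_{ss}}\ge\kappa\sqrt k/2 .$$

The proof is in Appendix A.1. We therefore keep the covariance secret and make it stable.

### 4.1 A Stable Covariance for Fixed Weights

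Let $N=k+n$ and
$$X:=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix}.$$
Call a positive definite matrix $Y$ an *envelope* of a symmetric matrix $X$ if $-Y\preceq X\preceq Y$. Equivalently, $\|Y^{-1/2}XY^{-1/2}\|\le1$. In that case

$$\|Y^{-1/2}Xe_j\|_2\le\|Y^{1/2}e_j\|_2=\sqrt{Y_{jj}}.\tag{2}$$

So if $g=\max_jY_{jj}$, Gaussian noise with covariance $gY/\mu^2$ hides a shift by any column of $X$, and each coordinate has standard deviation at most $g/\mu$. We want an envelope with $g\approx\gamma_2(W)$.

The envelope must also be stable in the distance that governs the distinguishability of centered Gaussians,
$$\operatorname{dist}(Y,Y'):=\|\log(Y^{-1/2}Y'Y^{-1/2})\|_F .$$

First consider minimizing a weighted average $\operatorname{tr}(QY)$ of the diagonal. Here $Q=\operatorname{diag}(Q',Q'')$ is a positive diagonal matrix of trace one, with blocks of sizes $k$ and $n$. The natural envelope is $Q^{-1/2}|Q^{1/2}XQ^{1/2}|Q^{-1/2}$. For an optimal factorization $W=AB$, its cost satisfies

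$$\|Q^{1/2}XQ^{1/2}\|_*\le2\|Q'^{1/2}A\|_F\|BQ''^{1/2}\|_F\le2\sqrt{\operatorname{tr}Q'\operatorname{tr}Q''}\;\gamma_2(W)\le\gamma_2(W).\tag{3}$$

This envelope is unstable when the weights are uneven. If $k=n=1$ and $Q=\operatorname{diag}(q,1-q)$, changing $W$ from $0$ to $1$ changes its first diagonal entry by $\sqrt{(1-q)/q}$. We will need weights whose ratios are of order $N$.

Our main technical lemma, proved in Appendix A.2, removes the instability by averaging over shifts of $X$ by a random multiple of the identity.

**Lemma 4.3 (Stable envelope).** *Let $R\ge1$. Let $Q$ be an $N\times N$ diagonal matrix of trace one with diagonal entries at least $q_{\min}>0$, and put $\ell:=3+\ln(R^2/q_{\min})$. Let $c$ be a standard Cauchy variable. For symmetric $X$, define*
$$\phi(y):=\frac2\pi\int_0^{R^2}\frac{y^2}{y^2+t^2}\,dt,\qquad\mathcal Y_Q(X):=2I+Q^{-1/2}\,\mathbf E\Big[\phi\big(Q^{1/2}(X+cI)Q^{1/2}\big)\Big]\,Q^{-1/2}.$$
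*Then:*

*(a) $\mathcal Y_Q(X)\succeq2I$, and $\mathcal Y_Q(X)$ is an envelope of $X$ whenever $\|X\|\le R$.*

*(b) $\operatorname{tr}\big(Q\,\mathcal Y_Q(X)\big)\le\|Q^{1/2}XQ^{1/2}\|_*+\ell$.*

*(c) $\operatorname{dist}\big(\mathcal Y_Q(X),\mathcal Y_Q(X')\big)\le\sqrt\ell\,\|X-X'\|_F$ for all symmetric $X,X'$.*

The function $\phi$ is a truncated absolute value. The expectation has a closed form in terms of two matrix logarithms, given in (7).

### 4.2 The Mechanism

It remains to find good weights without revealing $W$. By part (c), one sample from a suitably scaled envelope costs little privacy. Algorithm 1 draws such samples and increases the weights of the coordinates where they are large.

A few rounds may give some coordinate a very large variance, which would spoil an arithmetic average of the envelopes. We use the geometric mean
$$A\#B:=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}.$$

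---

**Algorithm 1: Matrix Mechanism for a Private Workload**

**Input:** $f(D)$, $W(D)$, the bounds $\beta,R$, privacy parameters $\mu,\omega$, and $\eta\in(0,1]$.

1. Set $\theta=\eta/20$ and $\ell=3+\ln(NR^2/\theta)$. Let $T$ be the least power of two with $T\ge\max\{2\theta^{-2}\ln N,\ \omega^2\mu^2/\theta\}$. Set
$$h=\mu\sqrt{\frac{\theta}{6T}},\qquad\lambda=\frac{\beta\sqrt{2\ell}}{h},\qquad\sigma=\frac{1+\theta}{(1-\theta)^2\mu}.$$
2. Form $X$ from $W(D)$. Let $q_1$ be the uniform probability vector on $N$ coordinates.
3. For $t=1,\dots,T$:
   - Set $Q_t=(1-\theta)\operatorname{diag}(q_t)+(\theta/N)I$ and $Y_t=\lambda\,\mathcal Y_{Q_t}(X/\lambda)$.
   - Draw $z_t\sim\mathcal N(0,Y_t)$.
   - Let $q_{t+1}$ be the probability vector with $q_{t+1,i}\propto q_{t,i}|z_{t,i}|^{2\theta}$.
4. Combine $Y_1,\dots,Y_T$ by $\#$ along a complete binary tree. Call the result $G$, and set $g=\max_iG_{ii}$.
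5. Independently draw $\zeta\sim\mathcal N(0,g^{-1}I_T)$ and $z\sim\mathcal N(0,G)$.
6. **Return** $\widehat f$, the first $k$ coordinates of $(f(D),0)+\sigma\sqrt T\,z/\|\zeta\|_2$.

---

The algorithm uses $O(T)$ logarithms, square roots, inverses and products of $N\times N$ matrices. We work in exact real arithmetic. The following is our main result, proved in Appendix A.3.

**Theorem 4.4 (Privacy and accuracy of Algorithm 1).** *Under Assumption 4.1, Algorithm 1 is $(\mu,\omega)$-private. On every dataset $D$, it satisfies $\mathbf E\widehat f=f(D)$ and*
$$\max_s\big(\mathbf E|\widehat f_s-f_s(D)|^2\big)^{1/2}\le\frac{1+\eta}{\mu}\Big(\gamma_2(W(D))+\beta\Lambda\Big),$$
*where, with an absolute implied constant,*
$$\Lambda:=\frac{\lambda\ell}{\beta}=O\!\left(\frac{\ell^{3/2}}{\eta^{3/2}}\Big(\frac{\sqrt{\ln N}}{\mu}+\omega\Big)\right).$$

The algorithm is not told $\gamma_2(W(D))$, and its privacy does not depend on that value. For fixed $\mu,\omega,\eta$, the additive term is $O(\beta\log^2(NR))$. Some additive term in $\beta$ is needed, since the case $W=0$ includes every statistic of Euclidean sensitivity $\beta$.

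### 4.3 Statistics with a Lipschitz Jacobian

For $f:\{0,1\}^n\to\mathbb R^k$, let $J(x)$ be the discrete Jacobian. Its $j$th column is the change in $f$ when $x_j$ goes from $0$ to $1$ with the other coordinates held fixed. The next result is proved in Appendix A.4.

**Corollary 4.5 (Unbiased release at every dataset).** *Suppose that $\|J(x)\|\le\beta R$ for all $x$, and that $\|J(x)-J(x')\|_F\le\beta$ whenever $x,x'$ differ in one coordinate. Then Algorithm 1 with $W=J$ is unbiased and $(\mu,\omega)$-private. At every $x$, its largest coordinatewise standard deviation is at most*
$$\frac{1+\eta}{\mu}\big(\gamma_2(J(x))+\beta\Lambda\big).$$
*For every unbiased $(\mu,\omega)$-private mechanism and every $x$, the same quantity is at least*
$$\frac{\gamma_2(J(x))}{\sqrt{e^{\mu^2}-1}}.$$

For small $\mu$ and $\eta$, the ratio of these bounds is close to one wherever $\gamma_2(J(x))$ is much larger than $\beta\Lambda$.

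## 5. Differential Privacy for Connectedness: Optimality on Every Network

One label can move the totals $S$ by an amount of order $n$. The exposure matrix, in contrast, has small sensitivity on all networks. The results of this section are proved in Appendices A.5–A.7.

**Lemma 5.1 (Sensitivity of exposure).** *For edge-adjacent labeled networks, $\|W'-W\|_1\le4r+1$.*

We allow public weights $w_s>0$ that express how much error is tolerable in each cell. Write $w_0=\min_sw_s$ and $W^w=\operatorname{diag}(w)^{-1}W$.

---

**Algorithm 2: Connectedness Indices for All Cells**

**Input:** a labeled network, weights $w$, and privacy parameters $\mu,\omega$.

1. Let $f\in\mathbb R^{2k}$ list the numbers $S_s/w_s$ and then the numbers $n_s/w_s$. Let the workload be $W^w$ with $k$ zero rows appended.
2. Run Algorithm 1 with $\beta=(4r+2)/w_0$, $R=n$ and $\eta=1$. Multiply by $w_s$ to obtain $\widehat S_s$ and $\widehat n_s$.
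3. **Return** $\widehat C_s=\widehat S_s/\max\{\widehat n_s,1\}$, clipped to $[0,1]$.

---

Let $\Lambda$ be the quantity in Theorem 4.4 for this call, and put
$$\Lambda_n:=(4r+2)\Lambda=O\!\Big(r\log^{3/2}n\,\big(\mu^{-1}\sqrt{\log n}+\omega\big)\Big).$$

**Proposition 5.2 (Privacy and accuracy of Algorithm 2).** *Algorithm 2 is $(\mu,\omega)$-private under edge-adjacency. On every labeled network and in every cell,*
$$\mathrm{err}_s\le\frac{4w_s}{\mu}\Big(\gamma_2(W^w)+\frac{\Lambda_n}{w_0}\Big).$$

We compare Algorithm 2 with mechanisms that have a considerable advantage. A *$\kappa$-competitor for $\mathcal E$* is any mechanism that maps labelings of the fixed network $\mathcal E$ to estimates of the indices and has overlap $\kappa$. It may be biased, may be tailored to $\mathcal E$, and need not protect any edge.

The following lower bound is local. It applies even to a competitor designed with knowledge of most of the labels.

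**Proposition 5.3 (Lower bound).** *Fix a labeled network $(\mathcal E,x)$, a number $p\in(0,1/4]$, and a $\kappa$-competitor for $\mathcal E$. For each $p'\in\{p,2p\}$, flip the labels in $x$ independently with probability $p'$. Suppose that in both cases, and in every cell, the competitor's $\mathrm{err}_s^2$ averages at most $b^2w_s^2$ over the resulting labeling. Then*
$$\gamma_2\big(W^w(\mathcal E,x)\big)\le\frac{4b}{\sqrt{\kappa p}}+\frac3{w_0}.$$

Let $\mathrm{OPT}_\kappa(\mathcal E)$ be the infimum of $\max_x\max_s\mathrm{err}_s$ over all $\kappa$-competitors for $\mathcal E$.

**Theorem 5.4 (Optimality on every network).** *For every network $\mathcal E$, every labeling, and every $\kappa\in(0,1]$:*

*(a) Algorithm 2 with $w_s=1$ satisfies*
$$\max_s\mathrm{err}_s\le\frac{40}{\mu\sqrt\kappa}\big(\mathrm{OPT}_\kappa(\mathcal E)+\Lambda_n\big).$$

*(b) Let $\tau_s\ge0$ be public targets. Suppose that some $\kappa$-competitor for $\mathcal E$ has $\mathrm{err}_s\le\tau_s$ for all cells and labelings. Then Algorithm 2 with $w_s=\tau_s+\Lambda_n$ satisfies*
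$$\mathrm{err}_s\le\frac{40}{\mu\sqrt\kappa}(\tau_s+\Lambda_n)\qquad\text{for every }s.$$

At fixed privacy parameters, the best possible error on $\mathcal E$ is therefore $\max_x\gamma_2(W(\mathcal E,x))$, up to a constant factor and an additive $O(r\log^2n)$. This holds whether or not the edges must be protected. In terms of $(\varepsilon,\delta)$-privacy with $\varepsilon\le1$ and $\delta\le1/2$, the multiplicative factor is $O(\sqrt{\log(1/\delta)}/\varepsilon)$.

**Remark 5.5.** To protect one label together with any $m$ edges, replace $4r+2$ by $4rm+2$. Only the additive term changes.

### 5.1 Continuous Labels

Now let $x\in[0,1]^n$ and $y=Kx$. For $r=1$, $y_i$ is the average rank of the friends of $i$. The regression of $y_i$ on $x_i$ within a cell is determined by the four sums
$$\sum_{i\in s}x_i,\qquad\sum_{i\in s}x_i^2,\qquad\sum_{i\in s}y_i,\qquad\sum_{i\in s}x_iy_i .$$

**Corollary 5.6 (Regression statistics).** *There is an unbiased release of all $4k$ sums that is $(\mu,\omega)$-private under edge-adjacency and has the following property on every network $\mathcal E$. Suppose that some mechanism for $\mathcal E$, with overlap $\kappa$ in the labels, has root mean squared error at most $\tau$ on every sum and every labeling. Then the release has root mean squared error $O\big((\tau/\sqrt\kappa+\Lambda_n)/\mu\big)$ on every sum.*

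## 6. Accuracy on Example Networks

Fix the privacy parameters, and take $r=1$ and $w_s=1$.

**Bounded degree.** If all degrees are at most $\Delta$, each column of $W$ sums to at most $\Delta$, so $\gamma_2(W)\le\Delta$. Every index then has error $O((\Delta+\log^2n)/n_s)$, compared with the inverse-square-root rate of the labels-first method. Algorithm 2 does not need to know $\Delta$.

**A star.** If a cell consists of the $m$ leaves of a star, all in $\mathcal A$, then $\gamma_2(W)=m$. Proposition 5.3 shows that the error in the index cannot tend to zero, even if the edges are public.

**Nested hubs.** Take $m$ cells, each with $m$ members in $\mathcal A$, and $m$ hubs outside the cells. Join member $j$ of cell $s$ to hub $j$ when $j\le s$. The nonzero part of $W$ is the lower-triangular matrix of ones. Factoring through dyadic intervals gives $\gamma_2(W)=O(\log m)$.

Both standard approaches lose a polynomial factor here. The index of cell $m$ averages $m$ hub labels. If these labels are uniformly random, they remain independent with constant variance after conditioning on their randomized responses. Any estimate computed from those responses and the edges thus has error $\Omega(m^{-1/2})$. On the other hand, hub $1$ moves all $m$ indices by $1/m$, so the local Euclidean sensitivity is at least $m^{-1/2}$.

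| Method | Error of the worst index |
|---|---|
| Randomized response on labels, with any correction | $\Omega(m^{-1/2})$ |
| Isotropic Gaussian noise at the local sensitivity | $\Omega(m^{-1/2})$ |
| Algorithm 2 | $O(m^{-1}\log^2m)$ |

Algorithm 2 obtains this rate without being told which nodes are hubs or how the cells are ordered.

## 7. Discussion

The matrix mechanism is usually described as choosing a strategy from public queries and then applying it to private data. Theorem 4.4 shows that the queries can be private too, with essentially the same leading term. For connectedness indices, the cost of protecting labels is set by the factorization norm of the exposure matrix, and protecting edges adds little.

The results have three limitations. First, our guarantee is approximate, whereas Rutter et al. (2026) obtain pure differential privacy for binary labels. We do not know whether Theorem 5.4 has a pure analogue. Second, the constants in $\Lambda$ are large and we have run no experiments. On networks of a few hundred nodes, our bounds give no reason to prefer Algorithm 2 to the labels-first method. Third, the algorithm uses dense matrix operations, so platform-scale use would need a faster implementation.

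The main remaining question is whether the additive term $\beta\Lambda$ can be reduced to $O(\beta)$ at fixed privacy parameters.

## Appendix A. Proofs

### A.1 Proof of Proposition 4.2: The covariance cannot be published

We first record an inequality that is also used in Appendix A.6. If distributions $P_0,P_1$ are within total variation distance $1-\kappa$, both dominate $\kappa\nu$ for some probability measure $\nu$. For $m\in[0,1]$ we have $(1-m)a_0^2+ma_1^2\ge m(1-m)(a_1-a_0)^2$. Hence, by Jensen's inequality, for bounded functions $a_0,a_1$,

$$(1-m)\int a_0^2\,dP_0+m\int a_1^2\,dP_1\ge\kappa\,m(1-m)\Big(\int(a_1-a_0)\,d\nu\Big)^2.\tag{4}$$

Let $V=\operatorname{Cov}(W\mid\Sigma)$ and $c_j=\mathbf E[\operatorname{Var}(W_j\mid\Sigma,W_{-j})\mid\Sigma]\le1/4$. Condition on $W_{-j}$ and apply (4) with $m=1/2$, $a_0=\mathbf E[W_j\mid\Sigma,W_{-j}]$ and $a_1=a_0-1$. This gives $\mathbf Ec_j\ge\kappa/4$.

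By the law of total covariance, $V\succeq c_je_je_j^\top$. The square root is operator monotone, so $(V^{1/2})_{jj}\ge\sqrt{c_j}\ge2c_j$. Also $\operatorname{tr}(\Sigma^{-1}V)\le\mathbf E[W^\top\Sigma^{-1}W\mid\Sigma]\le1$. By Cauchy–Schwarz,
$$2\sum_jc_j\le\operatorname{tr}V^{1/2}\le\sqrt{\operatorname{tr}\Sigma\cdot\operatorname{tr}(\Sigma^{-1}V)}\le\sqrt k\,\max_s\sqrt{\Sigma_{ss}}.$$
Taking expectations completes the proof. ∎

### A.2 Proof of Lemma 4.3: Stable envelope

Write $\tau=R^2$, $M=Q^{1/2}XQ^{1/2}$, $M_c=M+cQ$ and $Y=\mathcal Y_Q(X)$. Since $\frac2\pi\int_0^\infty\frac{y^2}{y^2+t^2}\,dt=|y|$,

$$0\le\phi(y)\le\min\{|y|,\tau\},\qquad\phi(y)\ge|y|-\frac{2y^2}{\pi\tau}.\tag{5}$$

We also use the Cauchy tail bound $\Pr(|c|>u)\le2/(\pi u)$.

**Part (a).** Since $\phi\ge0$, we have $Y\succeq2I$. Let $\Omega=\{|c|\le\tau\}$. Then $\mathbf E[c\mathbf 1_\Omega]=0$ and $\mathbf E[c^2\mathbf 1_\Omega]\le2\tau/\pi$. For either sign, (5) gives
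$$\mathbf E\phi(M_c)\succeq\mathbf E\Big[\mathbf 1_\Omega\Big(\pm M_c-\frac2{\pi\tau}M_c^2\Big)\Big]\succeq\pm\Pr(\Omega)M-\frac2{\pi\tau}M^2-\frac4{\pi^2}Q^2 .$$
If $\|X\|\le R$, then $\pm M\preceq RQ$ and $M^2\preceq R^2Q$. Also $Q^2\preceq Q$ and $\Pr(\Omega^c)\le2/(\pi R^2)$. Therefore
$$\mathbf E\phi(M_c)\succeq\pm M-\Big(\frac2\pi+\frac2\pi+\frac4{\pi^2}\Big)Q\succeq\pm M-2Q .$$
Multiplying on both sides by $Q^{-1/2}$ gives $Y\succeq\pm X$.

**Part (b).** By (5) and $\|cQ\|_*=|c|$,
$$\operatorname{tr}\phi(M_c)\le\min\{\|M\|_*+|c|,\ N\tau\}\le\|M\|_*+\min\{|c|,N\tau\}.$$
The tail bound gives $\mathbf E\min\{|c|,N\tau\}\le1+\ln(N\tau)$. The claim follows because $\operatorname{tr}(QY)=2+\mathbf E\operatorname{tr}\phi(M_c)$ and $N\le1/q_{\min}$.

**Part (c).** The proof has three steps.

**Step 1: A resolvent formula.** For $t>0$, let
$$F_t:=Q^{-1/2}\,\mathbf E\big[M_c^2(M_c^2+t^2I)^{-1}\big]\,Q^{-1/2},\qquad\text{so that}\qquad Y=2I+\frac2\pi\int_0^\tau F_t\,dt .$$
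The matrices $F_t$ are positive semidefinite and decrease in $t$. They satisfy $F_t\preceq Q^{-1}\preceq Y/(2q_{\min})$. For $t\le\tau$ we also have $tF_t\preceq\int_0^tF_u\,du\preceq\frac\pi2Y$. Hence

$$tF_t\preceq\min\Big\{\frac\pi2,\ \frac t{2q_{\min}}\Big\}\,Y\qquad(0<t\le\tau).\tag{6}$$

Let $\operatorname{Re}$ denote the entrywise real part. For a complex symmetric matrix, this equals its Hermitian part. We have
$$M_c^2(M_c^2+t^2I)^{-1}=I-t\operatorname{Re}(tI+\mathrm iM_c)^{-1}.$$
On the half-plane $\operatorname{Re}z\ge0$, the Hermitian part of $tI+\mathrm iM+zQ$ is at least $tI$. Its inverse is therefore analytic in $z$ and bounded by $1/t$ there. The Poisson integral formula at $z=1$ gives
$$\mathbf E(tI+\mathrm iM+\mathrm icQ)^{-1}=(tI+B)^{-1},\qquad B:=Q+\mathrm iM .$$
Integrating in $t$ yields the closed form

$$\mathbf E\phi(M_c)=\frac2\pi\operatorname{Re}\big[B\log(\tau I+B)-B\log B\big].\tag{7}$$

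Now put $Z=tQ^{-1}$ and $A=I+\mathrm iX$. Then $tI+B=Q^{1/2}(Z+A)Q^{1/2}$, so

$$tF_t=\operatorname{Re}\Pi_t,\qquad\Pi_t:=Z-Z(Z+A)^{-1}Z .\tag{8}$$

**Step 2: The envelope dominates the resolvent.** Let $U_t=Z(Z+A)^{-1}$. Then $\Pi_t=U_tA=(I-U_t)Z$. Using one expression in each term,
$$\Pi_t=\Pi_tU_t^*+\Pi_t(I-U_t)^*=U_tAU_t^*+(I-U_t)Z(I-U_t)^* .$$
The matrix $\Pi_t$ is complex symmetric, and the Hermitian part of $A$ is $I$. Taking Hermitian parts gives
$$U_tU_t^*\preceq tF_t .$$

Let $V_t=Y^{-1/2}U_t$, and let $\nu$ be the measure $\frac2\pi\frac{dt}t$ on $(0,\tau]$. The last inequality, the integral formula for $Y$, and (6) imply

$$\int V_tV_t^*\,d\nu\preceq I,\qquad\int\|V_t\|^2\,d\nu\le\frac1\pi+\ln\frac\tau{q_{\min}}\le\ell .\tag{9}$$

For the second bound, split the integral at $t=q_{\min}$.

**Step 3: The derivative.** Move $X$ in a symmetric direction $E$. By (8), the derivative of $\Pi_t$ is $\mathrm iU_tEU_t^\top$. Since $\|(Z+A)^{-1}\|\le1$, we have $\|U_t\|\le t/q_{\min}$ for every $X$, which justifies differentiating under the integral. Thus
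$$H:=Y^{-1/2}\dot YY^{-1/2}=\int\operatorname{Re}\big[\mathrm iV_tEV_t^\top\big]\,d\nu .$$
The matrix $H$ is real and symmetric. By Cauchy–Schwarz and (9),
$$\begin{aligned}\|H\|_F^2&\le\int\big|\operatorname{tr}(HV_tEV_t^\top)\big|\,d\nu\le\|E\|_F\int\|HV_t\|_F\,\|V_t\|\,d\nu\\&\le\|E\|_F\Big(\int\operatorname{tr}(HV_tV_t^*H)\,d\nu\Big)^{1/2}\sqrt\ell\ \le\ \sqrt\ell\,\|E\|_F\|H\|_F .\end{aligned}$$
So $\|H\|_F\le\sqrt\ell\,\|E\|_F$ at every $X$.

The function $\operatorname{dist}$ is the Riemannian distance for the length element $\|Y^{-1/2}\dot YY^{-1/2}\|_F$ (Bhatia, 2007, Section 6.1). Integrating along the segment from $X$ to $X'$ proves (c). ∎

### A.3 Proof of Theorem 4.4: Privacy and accuracy of Algorithm 1

We begin with two standard lemmas.

**Lemma A.1 (Geometric means).** *Let $A,B,A',B'$ be positive definite, and let $G=A\#B$.*

*(i) $G_{ii}\le\sqrt{A_{ii}B_{ii}}$.*

*(ii) If $A$ and $B$ are envelopes of a symmetric matrix $X$, so is $G$.*

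*(iii) $\operatorname{dist}(A\#B,A'\#B')\le\frac12\operatorname{dist}(A,A')+\frac12\operatorname{dist}(B,B')$.*

*Proof.* We have $GA^{-1}G=B$. Applying Cauchy–Schwarz to $G_{ii}=\langle A^{1/2}e_i,A^{-1/2}Ge_i\rangle$ gives (i).

For (ii), multiply all matrices on both sides by $G^{-1/2}$. We may then assume that $G=I$ and $B=A^{-1}$. The matrices $A^{-1/2}XA^{-1/2}$ and $A^{1/2}XA^{1/2}$ are contractions, and their product is similar to $X^2$. Hence $\|X\|\le1$.

Part (iii) is the convexity of the Riemannian distance (Bhatia, 2007, Section 6.1). ∎

**Lemma A.2 (Nearby Gaussians).** *If $\alpha>1$, $\operatorname{dist}(\Sigma,\Sigma')\le h$ and $\alpha h\le1/4$, then*
$$\mathrm D_\alpha\big(\mathcal N(m,\Sigma)\,\|\,\mathcal N(m+\Delta,\Sigma')\big)\le\alpha h^2+\frac{\alpha\,\Delta^\top\Sigma^{-1}\Delta}{2(1-\alpha h)}.$$

*Proof.* Change coordinates so that $\Sigma=I$ and $\Sigma'=\operatorname{diag}(e^{u_i})$, where $\sum_iu_i^2\le h^2$. Gaussian integration shows that the divergence equals
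$$\sum_i\left[\frac{\alpha\Delta_i^2}{2(1+\alpha(e^{u_i}-1))}+\frac{\psi(u_i)}{2(\alpha-1)}\right],\qquad\psi(u):=\alpha u-\ln\big(1+\alpha(e^u-1)\big).$$
For $|u|\le h$, we have $1+\alpha(e^u-1)\ge1-\alpha h\ge3/4$. Hence
$$\psi''(u)=\frac{\alpha(\alpha-1)e^u}{(1+\alpha(e^u-1))^2}\le4\alpha(\alpha-1).$$
Since $\psi(0)=\psi'(0)=0$, it follows that $\psi(u)\le2\alpha(\alpha-1)u^2$. ∎

*Proof of Theorem 4.4.* The parameters satisfy

$$\omega h\le\theta/2,\qquad\beta/\lambda\le h\le\theta,\qquad(2T+1)h^2\le\theta\mu^2/2 .\tag{10}$$

**Step 1: Deterministic properties.** Fix adjacent datasets $D,D'$, and fix a value of the transcript $(z_1,\dots,z_T)$. The matrix $Q_t$ depends only on $z_1,\dots,z_{t-1}$, so it is the same for both datasets. Primes denote quantities computed from $D'$.

We have $\|X/\lambda\|\le R$ and $\|X-X'\|_F\le\sqrt2\,\beta$. Apply Lemma 4.3 with $q_{\min}=\theta/N$, together with (3). Each $Y_t$ is an envelope of both $X$ and $2\lambda I$, and

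$$\operatorname{dist}(Y_t,Y_t')\le h,\qquad\sum_iq_{t,i}(Y_t)_{ii}\le\bar\gamma:=\frac{\gamma_2(W(D))+\lambda\ell}{1-\theta}.\tag{11}$$

Applying Lemma A.1 at each level of the tree shows that $G$ is an envelope of $X$, and that

$$G\succeq2\lambda I,\qquad\operatorname{dist}(G,G')\le h,\qquad G_{ii}\le\prod_{t=1}^T(Y_t)_{ii}^{1/T}.\tag{12}$$

In particular $e^{-h}G\preceq G'\preceq e^hG$, so $|\ln(g'/g)|\le h$.

By Assumption 4.1, the shift $\Delta:=(f(D')-f(D),0)$ equals $X(0,u)+(v,0)$. Using (2), $G\succeq2\lambda I$ and $g\ge2\lambda$,

$$\|G^{-1/2}\Delta\|_2\le\sqrt g+\frac\beta{\sqrt{2\lambda}}\le(1+\theta)\sqrt g .\tag{13}$$

**Step 2: Privacy.** Let $y$ be the full $N$-dimensional vector in line 6. We show that releasing $(z_1,\dots,z_T,\zeta,y)$ is private. Fix $1<\alpha\le\omega$.

Given the earlier samples, each $z_t$ has divergence at most $\alpha h^2$, by (11) and Lemma A.2. It remains to bound the divergence of $(\zeta,y)$ given the transcript.

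Let $\varphi,\varphi'$ be the two densities of $\zeta$. Lemma A.2, applied to each coordinate, gives
$$\int\varphi^\alpha\varphi'^{\,1-\alpha}\le\exp\big((\alpha-1)T\alpha h^2\big).$$
After normalization, $\varphi^\alpha\varphi'^{\,1-\alpha}$ is the density of $\mathcal N(0,g_\alpha^{-1}I_T)$, where
$$g_\alpha:=g-(\alpha-1)(g'-g)\ge(1-2\alpha h)g\ge(1-\theta)g .$$

Given $\zeta$, the two laws of $y$ are Gaussian. Their covariances are $G$ and $G'$ multiplied by the same factor $\sigma^2T/\|\zeta\|_2^2$. By Lemma A.2, (12) and (13), their divergence is at most
$$\alpha h^2+\frac{\alpha(1+\theta)^2g\|\zeta\|_2^2}{2(1-\theta)\sigma^2T}\le\alpha h^2+\frac{a}{\alpha-1}\cdot\frac{g_\alpha\|\zeta\|_2^2}T,\qquad a:=\frac{\alpha(\alpha-1)(1-\theta)^2\mu^2}2 .$$
Under the normalized density, $g_\alpha\|\zeta\|_2^2$ has the $\chi_T^2$ distribution. Since $2a/T\le\omega^2\mu^2/T\le\theta$,
$$\mathbf E\,e^{a\chi_T^2/T}=(1-2a/T)^{-T/2}\le e^{a/(1-\theta)}.$$
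Integrating first over $y$ and then over $\zeta$, the divergence of $(\zeta,y)$ is at most $(T+1)\alpha h^2+(1-\theta)\alpha\mu^2/2$.

By adaptive composition and (10), the total divergence is at most
$$(2T+1)\alpha h^2+(1-\theta)\frac{\alpha\mu^2}2\le\frac{\alpha\mu^2}2 .$$

**Step 3: The diagonal of $G$.** For a standard normal $\xi$ and $|u|<1/2$, let
$$m(u):=\mathbf E|\xi|^{2u}=2^u\,\Gamma(\tfrac12+u)/\sqrt\pi .$$
By the reflection formula and $\theta\le1/20$,
$$m(\theta)m(-\theta)=1/\cos(\pi\theta)\le e^{6\theta^2}.$$

Put $\xi_{t,i}=z_{t,i}/\sqrt{(Y_t)_{ii}}$. Each $\xi_{t,i}$ is standard normal given the earlier rounds. Define
$$\Phi:=\frac1N\sum_i\prod_t|z_{t,i}|^{2\theta},\qquad\Psi:=\frac1N\sum_i\prod_t|\xi_{t,i}|^{-2\theta}.$$
Then $\mathbf E\Psi=m(-\theta)^T$. The update rule telescopes to
$$\Phi=\prod_t\sum_iq_{t,i}|z_{t,i}|^{2\theta}.$$
Given the earlier rounds, the $t$th factor has mean $m(\theta)\sum_iq_{t,i}(Y_t)_{ii}^\theta$. By concavity and (11), this is at most $m(\theta)\bar\gamma^\theta$. Hence $\mathbf E\Phi\le m(\theta)^T\bar\gamma^{\theta T}$.

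Let $p=\theta T/2$, so that $p\ge\theta^{-1}\ln N\ge2$. By (12) and Cauchy–Schwarz,
$$g^p\le\sum_i\prod_t(Y_t)_{ii}^{\theta/2}=\sum_i\prod_t|z_{t,i}|^\theta|\xi_{t,i}|^{-\theta}\le N\sqrt{\Phi\Psi}.$$
A second application of Cauchy–Schwarz gives $\mathbf Eg^p\le Ne^{3\theta^2T}\bar\gamma^p$. Therefore

$$(\mathbf Eg^2)^{1/2}\le(\mathbf Eg^p)^{1/p}\le N^{1/p}e^{6\theta}\bar\gamma\le e^{7\theta}\bar\gamma .\tag{14}$$

**Step 4: Accuracy.** Given the transcript, the error in coordinate $s$ is symmetric about zero. Since $\mathbf E[1/\chi_T^2]=1/(T-2)$ and $T\ge2/\theta$, its conditional second moment is
$$\sigma^2\frac T{T-2}\,gG_{ss}\le\frac{\sigma^2g^2}{1-\theta}.$$
By (14) the error is square integrable, so the release is unbiased. Its root mean squared error is at most
$$\frac{(1+\theta)e^{7\theta}}{(1-\theta)^{7/2}}\cdot\frac{\gamma_2(W(D))+\lambda\ell}\mu .$$
The first factor is at most $e^{12\theta}=e^{0.6\eta}\le1+\eta$.

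Finally, $\Lambda=\mu^{-1}\sqrt{12\ell^3T/\theta}$ and $T\le4\theta^{-2}\ln N+2\omega^2\mu^2/\theta$. This gives the stated order of $\Lambda$. ∎

### A.4 Proof of Corollary 4.5: Unbiased release at every dataset

If $x'$ differs from $x$ only in coordinate $j$, then $f(x')-f(x)=\pm J(x)e_j$. So Assumption 4.1 holds, and Theorem 4.4 gives the upper bound.

For the lower bound, we use the Hammersley–Chapman–Robbins argument as in Nikolov and Tang (2024). Let $\Sigma$ be the covariance of an unbiased $(\mu,\omega)$-private mechanism $\mathcal M$ at $x$. We may assume that it is finite.

Privacy at order $2$ implies that the likelihood ratio of $\mathcal M(x')$ to $\mathcal M(x)$ has variance at most $e^{\mu^2}-1$ under $\mathcal M(x)$. By unbiasedness, its covariance with $\langle u,\mathcal M(x)\rangle$ is $\langle u,f(x')-f(x)\rangle$. Cauchy–Schwarz gives
$$\langle u,J(x)e_j\rangle^2\le(e^{\mu^2}-1)\,u^\top\Sigma u\qquad\text{for all }u\text{ and }j.$$
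Now apply (1). ∎

### A.5 Proofs of Lemma 5.1 and Proposition 5.2: The upper bound for networks

*Proof of Lemma 5.1.* Suppose that $\mathcal E'$ is $\mathcal E$ with one edge added. The matrix $P'-P$ is nonzero only in the rows of the two endpoints. The row of an endpoint $v$ has $\ell_1$ norm at most $2/d_v'$, including when $v$ was isolated.

The degree vector satisfies $d'^\top P'=d'^\top$. For every $m\ge0$, the vector $P'^me_v$ is nonnegative and vanishes at the isolated nodes of $\mathcal E'$. Hence
$$\|P'^me_v\|_1\le d'^\top P'^me_v=d_v'.$$
Now write
$$P'^r-P^r=\sum_{m=0}^{r-1}P'^m(P'-P)P^{r-1-m}.$$
Multiplying a row vector on the right by $P$ does not increase its $\ell_1$ norm. Each endpoint therefore contributes at most $d_v'\cdot2/d_v'=2$ to the norm of each summand. It follows that $\|K'-K\|_1\le4r$.

Since the cells are disjoint, changing the edge moves $W$ by at most $4r$ in $\|\cdot\|_1$. Changing one label moves $W$ by at most the sum of one row of $K'$, which is at most $1$. The same argument applies to labels in $[0,1]$. ∎

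*Proof of Proposition 5.2.* For edge-adjacent inputs,
$$S'-S=W(x-x')+(W'-W)(\mathbf 1-x').$$
Here $\|x-x'\|_1\le1$, and the last term has $\ell_1$ norm at most $4r+1$. The vector of counts $n_s$ changes by at most $1$ in $\ell_1$ norm. Also $\|W'-W\|_F\le4r+1$ and $\|W\|\le\|W\|_1\le n$.

So Assumption 4.1 holds with the stated $\beta$ and $R$. Theorem 4.4 gives privacy. It also bounds the root mean squared error of each of $\widehat S_s$ and $\widehat n_s$ by
$$\frac{2w_s}{\mu}\Big(\gamma_2(W^w)+\frac{\Lambda_n}{w_0}\Big).$$

It remains to show that

$$n_s|\widehat C_s-C_s|\le|\widehat S_s-S_s|+|\widehat n_s-n_s|.\tag{15}$$

This is trivial if $n_s=0$. Otherwise put $\tilde n=\max\{\widehat n_s,1\}$, so that $|\tilde n-n_s|\le|\widehat n_s-n_s|$. There are three cases.

- If $\widehat S_s<0$, the left side is $S_s\le S_s-\widehat S_s$.
- If $\widehat S_s>\tilde n$, it is $n_s-S_s\le(n_s-\tilde n)+(\widehat S_s-S_s)$.
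- Otherwise it is $|(n_s-\tilde n)\widehat C_s+\widehat S_s-S_s|$, with $0\le\widehat C_s\le1$.

In each case (15) holds. ∎

### A.6 Proof of Proposition 5.3: The lower bound for networks

Clipping the competitor's output $y$ to $[0,1]^k$ preserves overlap and does not increase error. We may therefore assume that $y\in[0,1]^k$.

Fix $p'\in\{p,2p\}$, and let $\tilde x$ be the randomly flipped labeling. Define
$$\psi_s(y,\tilde x):=\frac{n_s(\tilde x)\,y_s-S_s(\tilde x)}{w_s},\qquad\Sigma:=\mathbf E[\psi\psi^\top].$$
The hypothesis says that $\Sigma_{ss}\le b^2$ for every $s$.

Fix a node $j$ and condition on all other labels. Let $x^0$ and $x^1$ be the two completions. Since $K_{jj}=0$, neither $\rho_j$ nor column $j$ of $W$ depends on the label of $j$. Direct expansion gives
$$\psi_s(y,x^1)-\psi_s(y,x^0)=\frac{W_{sj}(\mathcal E,\tilde x)+\mathbf 1\{j\in s\}\,(y_s-\rho_j(\tilde x))}{w_s}.$$

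For $u\in\mathbb R^k$, apply (4) to the functions $\langle u,\psi(\cdot,x^0)\rangle$ and $\langle u,\psi(\cdot,x^1)\rangle$, with $m=\Pr(\tilde x_j=1)$. Then average over the other labels and use Jensen's inequality. We obtain
$$\Sigma\succeq\kappa\,p'(1-p')\,v_jv_j^\top,$$
where $v_j$ is the $j$th column of $\mathbf E\,W^w(\mathcal E,\tilde x)+O$. Here $O_{sj}$ is an average of $\mathbf 1\{j\in s\}(y_s-\rho_j)/w_s$ under a distribution that does not depend on $u$.

Each column of $O$ has at most one nonzero entry, of magnitude at most $1/w_0$. Hence $\gamma_2(O)\le1/w_0$. Write $\overline W_{p'}=\mathbf E\,W^w(\mathcal E,\tilde x)$. By (1) and the triangle inequality,
$$\gamma_2(\overline W_{p'})\le\frac b{\sqrt{\kappa p'(1-p')}}+\frac1{w_0}.$$

The exposure matrix is linear in the labels. So $\overline W_{p'}$ is affine in $p'$, and
$$W^w(\mathcal E,x)=2\overline W_p-\overline W_{2p}.$$
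For $p\le1/4$, we have $p(1-p)\ge3p/4$ and $2p(1-2p)\ge p$. The result follows from the triangle inequality and $4/\sqrt3+1\le4$. ∎

### A.7 Proofs of Theorem 5.4 and Corollary 5.6: Optimality

*Proof of Theorem 5.4.* Note that $\Lambda_n\ge3$. For (a), apply Proposition 5.3 with $p=1/4$ and $w_s=1$, and take the infimum over competitors. For every $x$,

$$\gamma_2(W(\mathcal E,x))\le\frac{8\,\mathrm{OPT}_\kappa(\mathcal E)}{\sqrt\kappa}+3 .\tag{16}$$

Substituting into Proposition 5.2 gives (a).

For (b), Proposition 5.3 applies with $b=1$ and $p=1/4$. Since $w_0\ge\Lambda_n\ge3$, it gives $\gamma_2(W^w)\le8/\sqrt\kappa+1$. Proposition 5.2 then yields
$$\mathrm{err}_s\le\frac{4w_s}\mu\Big(\frac8{\sqrt\kappa}+2\Big)\le\frac{40\,w_s}{\mu\sqrt\kappa}.\qquad∎$$

*Proof of Corollary 5.6.* The last two families of sums are $W(\mathcal E,\mathbf 1)x$ and $W(\mathcal E,x)x$. Take as the workload the stack of $2k$ zero rows, $W(\mathcal E,\mathbf 1)$ and $W(\mathcal E,x)$. As in Appendix A.5, Assumption 4.1 holds with $\beta=8r+3$ and $R=n$. By the triangle inequality and convexity, the factorization norm of this workload is at most
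$$2\max_{x\in\{0,1\}^n}\gamma_2(W(\mathcal E,x)).$$

Restrict the competing mechanism to binary labels, and let $\mathcal A$ be the nodes labeled $0$. Then
$$n_s=\#s-\sum_{i\in s}x_i,\qquad S_s=\sum_{i\in s}y_i-\sum_{i\in s}x_iy_i .$$
Forming the clipped ratio and using (15) shows that $\mathrm{OPT}_\kappa(\mathcal E)\le3\tau$. By (16), the workload has factorization norm at most $48\tau/\sqrt\kappa+6$. Theorem 4.4 with $\eta=1$ completes the proof. ∎
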